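# The maximal dissolution point of isolated clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The dissolution point is a breakdown point for individual clusters. This paper determines how large it can be made, simultaneously for all data subsets whose isolation is at least $K$ times their diameter. The competitors are all methods that ignore the numbering of the observations and return a union of $r$ hierarchies. For a Jaccard cutoff $c$, put $\nu=r(\lceil 1/c\rceil-1)$. The main results are:

- in every metric space, one scale invariant polynomial time method guarantees a dissolution point of $1-O(K^{-\nu})$ as $K\to\infty$, with a constant depending only on $\nu$,
- in Euclidean dimension $p\ge\nu$ no method improves on this order, whereas for $p<\nu$ and large $K$ dissolution can be prevented altogether,
- for one hierarchy and the usual cutoff $\frac12$, the optimum in every Euclidean dimension lies between $1-17/K$ and $1-1/\lceil K\rceil$, and the lower bound is achieved by a divisive method without tuning constants.

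**AMS subject classification:** Primary 62F35; secondary 62H30.

**Keywords:** breakdown point, dissolution point, isolation robustness, hierarchical clustering, Lebesgue covering theorem

## 1 Introduction

Consider a data set with 500 observations at 0, 500 at 1 and 1000 at 101. The first 1000 observations form a cluster whose distance from the rest is a hundred times its diameter. Now add 100 equally spaced points between 1 and 101. Single linkage joins 1 with 101 before it joins 0 with 1, and the cluster disappears from the whole dendrogram. The same 100 points would destroy a cluster of a million observations.

How much of this is the fault of single linkage? The method of Section 3 preserves every cluster of size 1000 with this isolation, whichever 4,882 points are added. No hierarchical method that ignores the numbering of the observations can promise the same for 99,000 points.

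Hennig (2004, 2008) introduced the dissolution point and isolation robustness in order to discuss such effects for arbitrary clustering methods. He analysed the methods one by one. The partitioning methods that he found isolation robust all depend on a scale supplied by the user. He also observed that his definition lacks a nontrivial upper bound, of the kind that makes breakdown points meaningful for equivariant estimators (Davies and Gather, 2005). Thus there was no notion of a most robust clustering method.

Other robustness guarantees restrict the amount or the form of the contamination. Trimming methods need it to stay below the trimming level (García-Escudero and Gordaliza, 1999, Gallegos and Ritter, 2005). Ackerman et al. (2013) study the addition of small sets. The robust hierarchy of Balcan, Liang and Gupta (2014) needs clusters that are larger than the set of bad points. Kushagra, Samadi and Ben-David (2016) allow any amount of noise, provided that it forms no large dense groups. Kuroda et al. (2026) derive the recovery of well separated clusters from axioms, for uncontaminated data.

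Here the added points are arbitrary and may greatly outnumber the cluster. We ask for the best dissolution point that one method can guarantee for all clusters of a given relative isolation, whatever their sizes and scales. The answer also quantifies Hennig's remark that a richer output makes dissolution harder: the number of hierarchies appears as an exponent, until it exceeds the dimension.

The closest mathematical work is in geometry. A space in which all balls of one fixed radius have small $\nu$-dimensional content has small Urysohn $(\nu-1)$-width (Guth, 2017, Liokumovich et al., 2022). Our exchange argument adapts the proof of this fact by Papasoglu (2020). Le Donne and Rajala (2015) obtain covers at all scales from a growth bound that holds everywhere. A similar exponent, in terms of the total number of points, occurs for Ramsey tree covers (Bartal, Fandina and Neiman, 2022), where Chen, Tan and Xu (2025) prove lower bounds by topological arguments on grids. In our problem a growth bound is available only at some points and for some pairs of radii, with unrelated masses. All of these must be handled together, without any loss in the exponent.

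Section 2 states the main theorem. Section 3 treats a single hierarchy and Section 4 the general case. Section 5 discusses the results, and the longer proofs are in the Appendix.

## 2 Robustness concepts

### 2.1 Dissolution points for general cutoffs

The notation follows Hennig (2004). A data set $\mathbf x_n$ consists of $n$ points of a metric space $(\mathcal O,d)$. Repetitions are allowed and are counted. A *general clustering method* (GCM) $E$ assigns to it a collection $E_n(\mathbf x_n)$ of subsets, called clusters. If $\mathbf x_{n+g}$ arises by adding $g$ points, $E_n^*(\mathbf x_{n+g})$ consists of the intersections of its clusters with $\mathbf x_n$. For a nonempty $C\subseteq\mathbf x_n$ and a collection $\mathcal D$, put
$$\gamma^*(C,\mathcal D)=\max_{D\in\mathcal D}\frac{|C\cap D|}{|C\cup D|}.$$

**Definition 2.1** For $0<c<1$, the **dissolution point** of $C$ at cutoff $c$ is
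$$\Delta_c(E,\mathbf x_n,C)=\min_{g\ge0}\Big\{\frac{g}{|C|+g}:\ \exists\,\mathbf x_{n+g}:\ \gamma^*(C,E_n^*(\mathbf x_{n+g}))\le c\Big\},$$
and it is 1 if there is no such $g$.

For $c=\frac12$ and $C\in E_n(\mathbf x_n)$ this is Hennig's definition. Allowing other subsets and $g=0$ prevents a method from looking robust by never finding $C$.

Write $d(C)$ for the diameter of $C$ and $i(C)$ for its isolation, the smallest distance between $C$ and $\mathbf x_n\setminus C$. A nonempty proper subset $C$ is **$K$-isolated** if $i(C)>0$ and $i(C)\ge K\,d(C)$. A **hierarchy** is a collection of sets any two of which are disjoint or nested. In particular, partitions are hierarchies.

### 2.2 The maximal dissolution point

**Definition 2.2** Let $\mathcal E_r$ be the class of GCMs that commute with renumbering of the observations and whose output is always a union of $r$ hierarchies. The **maximal dissolution point** is
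$$\Delta^*_{r,c}(K)=\sup_{E\in\mathcal E_r}\ \inf\{\Delta_c(E,\mathbf x_n,C):\ \mathbf x_n\text{ a data set},\ C\subset\mathbf x_n\ K\text{-isolated}\}.$$

The condition on renumbering keeps a method from recognising added points by their indices. Throughout,
$$q=\lceil 1/c\rceil-1,\qquad \nu=rq,\qquad\text{so that}\quad \frac1{q+1}\le c<\frac1q .$$
Put $L_1=17$, and $L_\nu=(24000\,\nu(\nu+2))^2$ for $\nu\ge2$.

**Theorem 2.3** *Let $K\ge1$.*

*a) In every metric space,*
$$\Delta^*_{r,c}(K)\ge 1-(L_\nu/K)^\nu .$$
*One method achieves this for all $K$. It is scale invariant and, for fixed $\nu$, needs polynomially many real operations. Under this method, a $K$-isolated $C$ is exactly a union of at most $q$ induced clusters whenever $|C|+g<(K/L_\nu)^\nu|C|$.*

*b) In Euclidean $\mathbb R^p$ with $p\ge\nu$,*
$$\Delta^*_{r,c}(K)\le 1-(9K)^{-\nu}.$$
*For $\nu=1$, moreover, $\Delta^*_{r,c}(K)\le1-1/\lceil K\rceil$.*

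*c) In Euclidean $\mathbb R^p$ with $p<\nu$, $\Delta^*_{r,c}(K)=1$ for $K>L_\nu^{\,\nu}$.*

For $c\ge\frac12$ we have $q=1$, so that $C$ is reproduced without a single error. Smaller cutoffs describe what happens under heavier contamination. The best attainable similarity then falls in steps.

**Corollary 2.4** *Let $\mathcal O=\mathbb R^p$ and let $a>0$ not be an integer. For all sufficiently large $K$, the largest value of $\gamma^*$ that a method in $\mathcal E_1$ can guarantee, for all $K$-isolated $C$ and all additions of at most $K^a|C|$ points, is exactly $1/\min(\lceil a\rceil,p+1)$.*

Both statements are deduced at the end of Section 4.

### 2.3 Windows

A method does not know which points were added, so a criterion in terms of the observed data is needed. Let $Y$ be the set of distinct *locations* in the observed data set. A subset of $Y$ is identified with the set of all observations located in it. Let $B(x,s)$ be the closed ball and $\mu(x,s)$ the number of observations in it.

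**Definition 2.5** Let $x\in Y$, let $\rho>0$ be the distance from $x$ to some point of $Y$, and let $R\ge\rho$ and $L\ge1$. The triple $(x,\rho,R)$ is a **$(\nu,L)$-window** if
$$\mu(x,R)<\Big(\frac{R}{L\rho}\Big)^{\nu}\mu(x,\rho).\tag{2.1}$$
A clustering **$q$-resolves** it if $Y\cap B(x,\rho)$ is covered by at most $q$ clusters, all contained in $B(x,R)$.

**Lemma 2.6** *Suppose that, for every data set, $E$ has each single location as a cluster and $q$-resolves all $(\nu,L)$-windows. If $C$ is $K$-isolated and $|C|+g<(K/L)^\nu|C|$, then $C$ is a union of at most $q$ members of $E_n^*(\mathbf x_{n+g})$. Hence $\Delta_c(E,\mathbf x_n,C)\ge1-(L/K)^\nu$.*

**Proof:** If $d(C)=0$, use the location of $C$. Otherwise take $x\in C$ and $\rho=\max_{y\in C}d(x,y)\le d(C)$. For $R<K\,d(C)$ the ball $B(x,R)$ misses $\mathbf x_n\setminus C$. In $\mathbf x_{n+g}$ we therefore have $\mu(x,R)\le|C|+g$ and $\mu(x,\rho)\ge|C|$, and (2.1) holds for $R$ close to $K\,d(C)$. The resolving clusters induce subsets of $C$ that cover $C$. The largest has similarity at least $1/q>c$. $\square$

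The upper bounds use the following consequence of invariance under renumbering.

**Lemma 2.7** *Let $E\in\mathcal E_r$, and let every location occur $m\ge r+2$ times. Then every cluster with more than one observation is a set of locations.*

**Proof:** Suppose that such a cluster contains some but not all copies of a location. Permuting these copies yields at least $m-1$ distinct clusters of equal size with a common observation. No two of them lie in the same hierarchy, so $m-1\le r$, a contradiction. $\square$

## 3 A single hierarchy

### 3.1 Definition of the method

For $S\subseteq Y$ and distinct $x,y\in S$ put
$$\delta_S(x,y)=\inf_{d(x,y)\le\rho\le R<d(S)}\ \frac{\mu(x,R)/R}{\mu(x,\rho)/\rho},\qquad\inf\emptyset=\infty .$$
The counts always refer to the whole data set. A small value means that $x$ and $y$ lie in a ball that stands out from its surroundings at a scale below the diameter of $S$.

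**Definition 3.1** The **contrast hierarchy** starts from the cluster $Y$ and splits every cluster $S$ with at least two locations as follows. Give the pair $\{x,y\}$ the weight $\min(\delta_S(x,y),\delta_S(y,x))$. Let $t(S)\le\infty$ be the smallest $t$ for which the pairs of weight at most $t$ connect $S$. Split $S$ into the connected components formed by the pairs of weight less than $t(S)$.

Thus $S$ is split as at the top of a single linkage tree, but the dissimilarity is recomputed for each $S$. Recursive splitting into the components of a constraint graph goes back to Aho et al. (1981).

The method depends only on ratios of distances and involves no tie breaking. It is polynomial, because $\rho$ may be restricted to distances from $x$, and $R$ to left limits at these distances and at $d(S)$.

### 3.2 Robustness results

**Theorem 3.2** *The contrast hierarchy 1-resolves every $(1,17)$-window $(x,\rho,R)$, by a cluster of diameter at most $R$.*

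The proof is in the Appendix. By Lemma 2.6, every $K$-isolated set is reproduced exactly as long as $|C|+g<K|C|/17$.

**Corollary 3.3** *For $h>0$, consider the partition into the maximal clusters of diameter at most $h$ of the contrast hierarchy. If $i(C)>h$ and $17\,d(C)(|C|+g)<h|C|$, then $C$ belongs to the induced partition after any addition of $g$ points.*

This follows as in Lemma 2.6 with $R=h$, since a cluster of diameter at most $h$ that contains $C$ cannot meet $\mathbf x_n\setminus C$.

**Theorem 3.4** *Let $\mathcal O=\mathbb R^p$, $E\in\mathcal E_1$ and $K\ge1$, and let $m\ge6$ be even. There are a data set and a $K$-isolated subset $C$ with $|C|=m$ and $\Delta_{1/2}(E,\mathbf x_n,C)\le1-1/\lceil K\rceil$.*

**Proof:** Put $M=2\lceil K\rceil+1$, and apply $E$ to $m/2$ copies of each of the points $0,1,\dots,M$ on a line. Lemma 2.7 applies. The maximal clusters among those with at most $M$ locations are disjoint, and none contains all locations. Hence some pair $\{a,a+1\}$ lies in no cluster with at most $M$ locations.

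Let $C$ consist of the $m$ observations at this pair. Let $\mathbf x_n$ consist of $C$ and all observations at distance at least $K$ from it, and regard the others as added. At most $2\lceil K\rceil$ locations are at distance less than $K$ from $C$, so $m+g\le\lceil K\rceil m$.

A cluster containing $C$ contains all $M+1$ locations, and therefore at least $m$ points of $\mathbf x_n\setminus C$. Every other cluster contains at most half of $C$. Thus $\gamma^*\le\frac12$. $\square$

**Remark 3.5** For $p\ge2$, scale invariance cannot be strengthened to affine equivariance. Put three observations at each corner of a square. As in the last proof, for every $E\in\mathcal E_1$ some side has similarity at most $\frac12$ with all clusters. Stretching the square makes that side $K$-isolated for any $K$. An affine equivariant $E\in\mathcal E_1$ therefore fails already with $g=0$.

## 4 Several hierarchies and smaller cutoffs

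### 4.1 Definition of the methods

The construction selects balls at which the local $\nu$-dimensional density starts to drop. It gives these balls $\nu$ colours so that each colour falls apart into small groups. Each colour yields a hierarchy, and these are merged $q$ at a time.

In this section $\mu(x,s)$ may be the mass of $B(x,s)$ under any Borel measure such that, for $x\in Y$, the masses are positive and finite for $s>0$ and $\mu(x,s)/s^\nu\to0$ as $s\to\infty$. Windows are defined by (2.1) with this $\mu$. Two choices will be used: the number of observations, and Lebesgue measure on $\mathbb R^p$ with $p<\nu$.

The data are first rescaled to diameter 1, the case of a single location being trivial. All choices are made according to a fixed linear order of $\mathcal O$, lexicographic in $\mathbb R^p$. The methods are then scale invariant and independent of the numbering. Put
$$\varepsilon=\frac1{2\nu+4},\quad \kappa=\frac{\varepsilon}{15},\quad \eta=\frac{\kappa}{200\nu},\quad A=\frac4\eta,\quad \eta_k=\eta(1-\varepsilon)^{\nu+1-k}\quad(-1\le k\le\nu+1).$$
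Then $\eta/2\le\eta_k\le\eta$ and $A=24000\,\nu(\nu+2)$.

**Step 1: seeds.** Let $\varphi(x,s)=\mu(x,s)^{1/\nu}/s$. Each $x\in Y$ and each positive distance $\rho$ from $x$ to a point of $Y$ define a *seed* $v$ with centre $x_v=x$. Its *level* $\lambda_v$ is the integer power of $A$ with $\lambda_v\le\varphi(x,\rho)<A\lambda_v$. Its radii are
$$\begin{aligned}
\tau_v&=\min\{s\ge\rho:\ \varphi(x,s)\le\lambda_v/A\},\\
\rho_v&=\max\{s\in[\rho,\tau_v]:\ \varphi(x,s)\ge\lambda_v\},\\
\sigma_k(v)&=\min\{s\ge\rho_v:\ \varphi(x,s)\le\eta_k\lambda_v\}.
\end{aligned}$$
The function $\varphi(x,\cdot)$ is right-continuous and jumps only upwards. Hence these radii exist, and at each of them $\varphi$ equals the defining threshold. The $\sigma_k(v)$ decrease in $k$. Since $s\varphi(x,s)$ is nondecreasing,
$$\rho_v\le\eta\,\sigma_k(v),\qquad 2\sigma_{-1}(v)\le\tau_v,\qquad\text{and by definition}\quad \varphi(x_v,\cdot)\le\lambda_v\text{ on }[\rho_v,\tau_v].\tag{4.1}$$
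Write $B_v=Y\cap B(x_v,\rho_v)$.

**Step 2: thinning.** Go through the seeds in order of decreasing $\rho_v$. Discard $v$ if a previously retained $w$ satisfies
$$d(x_v,x_w)\le2\rho_w\quad\text{and}\quad\rho_w\le\kappa\sigma_0(v).$$
One such $w$ is called the *representative* of $v$. A retained seed represents itself. Let $V_0$ be the set of retained seeds.

**Step 3: colouring.** Seeds $v,w$ are *near* if $d(x_v,x_w)\le12(\rho_v+\rho_w)$. The *width* of a nonempty set $Q$ of seeds is
$$\omega(Q)=\max_{v,w\in Q}\big[d(x_v,x_w)+12(\rho_v+\rho_w)\big].$$
In particular $\omega(Q)\ge24\rho_v$ for $v\in Q$.

**Definition 4.1** A partition of a set of seeds into *groups* is a **$k$-grouping** if

- (G1) $\omega(Q)\le\kappa\sigma_k(v)$ for every group $Q$ and every $v\in Q$,
- (G2) whenever $v\in Q$ and $w\in Q'\ne Q$ are near, $\omega(Q)\le\rho_w$ or $\omega(Q')\le\rho_v$.

For $k=1,\dots,\nu$, choose $V_k\subseteq V_{k-1}$ to minimise $\sum_{v\in V_k}\rho_v^{\nu-k}$, subject to $V_{k-1}\setminus V_k$ having a $k$-grouping. The choice $V_k=V_{k-1}$ is feasible, so a minimiser exists. The seeds in $V_{k-1}\setminus V_k$ get colour $k$, and a $k$-grouping of them is fixed.

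**Step 4: one family for each colour.** Go through the groups $Q$ of colour $k$ in order of increasing width. Let $D(Q)$ be the union of
$$Y\cap\bigcup_{v\in Q}B(x_v,11\rho_v)\tag{4.2}$$
and all earlier sets $D(Q')$ of this colour that meet (4.2). Let $\mathcal G_k$ be the family of these sets.

**Step 5: merging.** For every seed $w$, retained or not, let $B_w^k$ be the union of $B_w$ and all members of $\mathcal G_k$ that meet $B_w$ and have diameter at most $\rho_w$. For $D\in\mathcal G_k$ put
$$D^\circ=D\setminus\bigcup\{B_w^k:\ \rho_w<d(D),\ B_w\not\subseteq D\}.\tag{4.3}$$
Divide the colours into $r$ batches of $q$. For each batch, list the members of its $q$ families by increasing diameter, and by increasing cardinality in case of ties. A set is listed once for each colour in which it occurs.

Start from the partition of $Y$ into single locations. At the turn of $D$, merge all current blocks that are contained in $D^\circ$. The blocks that ever occur form a hierarchy. The output is the union of these $r$ hierarchies.

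### 4.2 Robustness results

**Theorem 4.2** *The output of Steps 1–5 $q$-resolves every $(\nu,A^2)$-window. If $\mu$ counts observations, this remains true when the minimisation in Step 3 is replaced by a local search, and the method is then polynomial for fixed $\nu$.*

**Theorem 4.3** *Let $\mathcal O=\mathbb R^p$ with $p\ge\nu=rq$, let $E\in\mathcal E_r$ and $K\ge1$. Let $m\ge r+2$ be divisible by $(q+1)J$ for all positive integers $J\le(\nu+1)!$. There are a data set $\mathbf x_n$, a $K$-isolated subset $C$ with $|C|=m$, and $g$ added points such that*
$$m+g\le(9K)^\nu m\qquad\text{and}\qquad\gamma^*(C,E_n^*(\mathbf x_{n+g}))\le\frac1{q+1}.$$

Both proofs are in the Appendix.

**Proof of Theorem 2.3:** Part a) follows from Lemma 2.6 and Theorems 3.2 and 4.2. Part b) follows from Theorems 3.4 and 4.3.

For c), use Theorem 4.2 with Lebesgue measure. Then $\mu(x,R)/\mu(x,\rho)=(R/\rho)^p$. As $p\le\nu-1$, every triple with $R/\rho>L_\nu^{\,\nu}$ is a window, whatever has been added. The proof of Lemma 2.6 now applies for all $g$. $\square$

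**Proof of Corollary 2.4:** Put $j=\min(\lceil a\rceil,p+1)$. With $r=1$ and $q=j$, part a) guarantees $\gamma^*\ge1/j$ for large $K$ if $j>a$, and the proof of part c) does so if $j=p+1$. If $j\ge2$, Theorem 4.3 applies with $q=j-1$, which is less than $a$ and at most $p$. For large $K$ it gives $\gamma^*\le1/j$ with $g\le K^a|C|$. $\square$

## 5 Discussion

Isolation robustness asks whether some isolation protects a cluster against $g$ added points. Theorem 2.3 says how much isolation is needed. For $p\ge\nu$, and up to factors depending only on $\nu$, the worst case requirement is
$$i(C)\asymp d(C)\Big(1+\frac g{|C|}\Big)^{1/\nu}.$$
No knowledge of the scale, the cluster sizes, the number of clusters or the amount of contamination is needed to achieve this. Knowing the scale would not improve the order, because the examples in Theorems 3.4 and 4.3 use one fixed scale.

The guarantee is local. Only added points within distance $K\,d(C)$ of $C$ count, and the rest of the data may be arbitrary. Deletion and replacement are covered as well, with $C$ replaced by its surviving points.

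There are several limitations.

- The guarantee is empty unless $K>L_\nu$. It does not cover elongated clusters that are separated by less than their diameter.
- The constants for $\nu\ge2$ are far too large for practical use. For $\nu=1$ a factor of about 17 remains between the bounds.
- The upper bounds are worst case statements, and their examples use repeated observations.
- The method depends on $q$. Whether one hierarchy has the optimal order for all cutoffs at once is left open.

Finally, the hierarchies contain the isolated clusters but do not say which of their members deserve interpretation. That remains a decision for the user (Hennig, 2023). The results show that this decision can be postponed until the tree has been built, without affecting the order of robustness.

## 6 Appendix: Proofs

**Proof of Theorem 3.2:** We first show that the pairs of weight less than $1/17$ never connect a set $S$ with at least two locations.

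Suppose that they do, and take $a,b\in S$ with $d(a,b)=d(S)$. Each pair on a path from $a$ to $b$ lies in a ball $B(x_l,\rho_l)$ for which there is $R_l\in[\rho_l,d(S))$ with
$$\mu(x_l,R_l)<f_lR_l/17,\qquad\text{where } f_l=\mu(x_l,\rho_l)/\rho_l.\tag{6.1}$$
In particular $\rho_l<R_l/17$. Call a sequence of $N\ge1$ such balls a *chain* if
$$d(a,x_1)\le3\rho_1,\qquad d(x_N,b)\le3\rho_N,\qquad d(x_l,x_{l+1})\le\rho_l+\rho_{l+1}+2\min(\rho_l,\rho_{l+1}).$$
The path provides a chain. Take one with $N$ minimal. Its nonconsecutive balls are disjoint, so every observation lies in at most two of its balls.

Let $i$ minimise $f_l$, and put $R=R_i$. Let $j+1,\dots,j'-1$ be the maximal run of indices around $i$ for which $d(x_i,x_l)+\rho_l\le R$. Let $T$ be the sum of the radii in this run. Then $f_iT\le2\mu(x_i,R)$, so $T<2R/17$ by (6.1).

Put $x_0=a$, $x_{N+1}=b$, $\rho_0=\rho_{N+1}=0$, and
$$u=3\rho_i+4\sum_{j<l<i}\rho_l,\qquad u'=3\rho_i+4\sum_{i<l<j'}\rho_l .$$
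Summing the chain inequalities gives $d(x_j,x_i)\le\rho_j+u$ and $d(x_i,x_{j'})\le\rho_{j'}+u'$. Moreover,
$$u+u'+\max(u,u')\le 8T+\rho_i<R.$$
If $j\ge1$, maximality of the run gives $R<2\rho_j+u$, and hence $u+u'<2\rho_j$. Likewise $u+u'<2\rho_{j'}$ if $j'\le N$. Since
$$d(x_j,x_{j'})\le\rho_j+\rho_{j'}+u+u',$$
deleting the run leaves a shorter chain, unless $j=0$ and $j'=N+1$. In that case $d(S)\le u+u'<R<d(S)$. Both are impossible.

Consequently $t(S)\ge1/17$ for every cluster $S$ that is split. Now let $(x,\rho,R)$ be a $(1,17)$-window. If a cluster $S$ contains $Y\cap B(x,\rho)$ and $d(S)>R$, then $\delta_S(x,y)<1/17$ for all $y\ne x$ in this ball. The ball is therefore contained in one child of $S$. Descending from $Y$, we reach a cluster of diameter at most $R$ that contains it. $\square$

The proof of Theorem 4.2 needs four auxiliary results. The first compares seeds that are active at the same place and scale.

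**Lemma 6.1** *Let $v,w$ be seeds, $-1\le k\le\nu+1$ and $s=\sigma_k(v)$. Assume $\rho_w\le\varepsilon s$ and $d(x_v,x_w)\le\varepsilon s$.*

*a) If $\sigma_{-1}(w)\ge s$, then $\lambda_w=\lambda_v$ and $\rho_w\le\eta s$.*

*b) If $k\le\nu$, then $\sigma_{k+1}(w)<s$.*

**Proof:** Put $s'=(1-\varepsilon)s$ and $s''=(1+\varepsilon)s$. From $B(x_w,s')\subseteq B(x_v,s)\subseteq B(x_w,s'')$ we get
$$\varphi(x_w,s')\le\frac{\eta_k\lambda_v}{1-\varepsilon}\le2\eta\lambda_v,\qquad \varphi(x_w,s'')\ge\frac{\eta_k\lambda_v}{1+\varepsilon}>\frac{\lambda_v}{A}.\tag{6.2}$$

a) As $\rho_w\le s'<\sigma_{-1}(w)$, we have $\varphi(x_w,s')>\eta\lambda_w/2$, so $\lambda_w<4\lambda_v$. By (4.1), $s''\in[\rho_w,\tau_w]$, so $\lambda_w\ge\varphi(x_w,s'')>\lambda_v/A$. The levels are powers of $A$, and hence they are equal. Now $B(x_w,\rho_w)\subseteq B(x_v,s)$ gives $\lambda_w\rho_w\le\eta_k\lambda_vs$.

b) This is clear if $\sigma_{-1}(w)<s$. Otherwise a) and (6.2) give $\varphi(x_w,s')\le\eta_{k+1}\lambda_w$, so $\sigma_{k+1}(w)\le s'$. $\square$

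Say that a group $Q$ *hangs on* another group $Q'$ if there are near seeds $v\in Q$ and $w\in Q'$ with $\omega(Q)\le\rho_w$.

**Lemma 6.2** *Let $Q_0,\dots,Q_j$ be groups, each hanging on the next. Then $\omega(Q_0)\le\omega(Q_j)$, and $d(x_w,x_z)\le2\omega(Q_j)$ for all $w\in Q_0$ and $z\in Q_j$.*

**Proof:** Widths increase along the sequence. The second claim is clear for $j=0$. For $j\ge1$, take near $v\in Q_{j-1}$ and $v'\in Q_j$ with $24\rho_v\le\omega(Q_{j-1})\le\rho_{v'}$. By induction,
$$d(x_w,x_{v'})\le2\rho_{v'}+12(\rho_v+\rho_{v'})\le15\rho_{v'}\le\omega(Q_j).$$
Also $d(x_{v'},x_z)\le\omega(Q_j)$. $\square$

The next statement is the central step. Replacing the inner part of a minimal separator by a cheap sphere is the idea of Papasoglu (2020). The levels, the staggered radii $\sigma_k$ and the protected groups below make it work at all scales at once.

**Proposition 6.3** *$V_\nu=\emptyset$. That is, every retained seed receives a colour.*

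**Proof:** Fix a seed $u\in V_0$. Put $s=\sigma_{\nu+1}(u)$, $\ell(v)=d(x_u,x_v)$ and $t_k=100(\nu-k)\eta s$, so that $t_0=\kappa s/2$. For $0\le k\le\nu$ let
$$U_k=\{v\in V_k:\ \sigma_{k+1}(v)\ge s,\ \rho_v\le\varepsilon s,\ \ell(v)\le t_k\},\qquad M_k=\sum_{v\in U_k}\rho_v^{\nu-k}.$$
The sets $U_k$ decrease in $k$. By Lemma 6.1 a), their members have level $\lambda_u$ and satisfy $\rho_v\le\eta s$. We show that
$$M_0\le(\eta s)^\nu,\qquad M_k\le\frac{M_{k-1}}{3\eta s}\quad(1\le k\le\nu).\tag{6.3}$$
This gives $M_\nu<1$. If $u$ belonged to $V_\nu$, it would belong to $U_\nu$, and then $M_\nu\ge1$. So (6.3) suffices.

*The bound on $M_0$.* The balls $B(x_v,\rho_v)$, $v\in U_0$, are disjoint. Indeed, suppose that those of $v$ and $w$ met, with $w$ examined first in Step 2. Then $d(x_v,x_w)\le2\rho_w$ and $\rho_w\le\eta s\le\kappa\sigma_0(v)$, so $v$ would have been discarded. These balls have masses $(\lambda_u\rho_v)^\nu$ and lie in $B(x_u,s)$, which has mass $(\lambda_u\eta s)^\nu$. This proves the first inequality.

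*The exchange.* Fix $k\ge1$ and $t\in(t_k+12\eta s,\ t_{k-1}-12\eta s)$. Put
$$I_t=\{v\in U_{k-1}:\ \ell(v)+12\rho_v<t\},\qquad S_t=\{v\in U_{k-1}:\ |\ell(v)-t|\le12\rho_v\}.$$
Then $U_k\subseteq I_t$ and $I_t\cap S_t=\emptyset$. We claim that $V'=(V_k\setminus U_k)\cup S_t$ is feasible in Step 3.

Call a group of the given $k$-grouping *protected* if a sequence of groups as in Lemma 6.2, possibly with $j=0$, leads from it to a group containing a seed $z$ with $\sigma_k(z)<s$. Form a new group $Q^*$ from $U_k$ and all members of $I_t$ that lie in unprotected groups. Remove $Q^*\cup S_t$ from the old groups, and drop empty groups. This is a partition of $V_{k-1}\setminus V'$.

The old groups have only shrunk, so (G1) and (G2) persist among them. Since $Q^*\subseteq I_t$,
$$\omega(Q^*)\le2t\le\kappa s\le\kappa\sigma_k(v)\qquad(v\in Q^*),$$
which is (G1) for $Q^*$.

For (G2), let $v\in Q^*$ be near a seed $w$ that remains in the old group $Q'$. We may assume $\rho_w<\omega(Q^*)\le\kappa s$, and it suffices to show $\omega(Q')\le\rho_v$. Nearness gives
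$$\ell(w)<t+12\rho_w\le\varepsilon s.\tag{6.4}$$
Suppose that $Q'$ were unprotected. Then $\sigma_k(w)\ge s$, and Lemma 6.1 a) gives $\rho_w\le\eta s$. By (6.4), $w\in U_{k-1}$, and even $w\in I_t\cup S_t$. So $w$ would have been removed from $Q'$. Hence $Q'$ is protected. There are now two cases.

- The seed $v$ comes from an unprotected old group $Q$. Then $Q$ does not hang on $Q'$, and the old condition (G2) gives $\omega(Q')\le\rho_v$.
- The seed $v$ lies in $U_k$. Let $z$ be a seed with $\sigma_k(z)<s$ that witnesses the protection of $Q'$, and put $H=\kappa\sigma_k(z)$. By (G1) and Lemma 6.2, $\omega(Q')\le H$ and $d(x_w,x_z)\le2H$. If $\rho_v<\omega(Q')$, then $\rho_v\le H$ and
$$d(x_v,x_z)\le12\rho_v+12\rho_w+2H\le15H=\varepsilon\sigma_k(z).$$
Lemma 6.1 b) gives $\sigma_{k+1}(v)<\sigma_k(z)<s$, contradicting $v\in U_k$.

This proves the claim.

*Averaging.* Minimality of $V_k$ now gives $M_k\le\sum_{v\in S_t}\rho_v^{\nu-k}$ for all $t$ in an interval of length $76\eta s$. A given $v$ belongs to $S_t$ only for $t$ in an interval of length $24\rho_v$. Integration yields $76\eta s\,M_k\le24M_{k-1}$, and (6.3) follows. $\square$

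Step 4 uses a standard absorption device, cf. Lang and Schlichenmaier (2005).

**Lemma 6.4** *a) Each $\mathcal G_k$ is a hierarchy, and $d(D(Q))\le\omega(Q)$.*

*b) If $T\subseteq D$ are members of $\mathcal G_k$ and $T\cap D^\circ\ne\emptyset$, then $T^\circ\subseteq D^\circ$.*

**Proof:** a) We show by induction that $D(Q)\subseteq\bigcup_{v\in Q}B(x_v,12\rho_v)$, which implies the bound on the diameter. If an earlier $D(Q')$ meets $B(x_v,11\rho_v)$ with $v\in Q$, then some $w\in Q'$ is near $v$. Since $\rho_w<\omega(Q')\le\omega(Q)$, (G2) gives $\omega(Q')\le\rho_v$. Hence $D(Q')\subseteq B(x_v,12\rho_v)$.

An earlier set that meets $D(Q)$ meets (4.2) or an absorbed set. In the second case, by induction, it is contained in that absorbed set, or it contains it and so meets (4.2). In all cases it is contained in $D(Q)$. Thus $\mathcal G_k$ is a hierarchy.

b) Suppose $y\in T^\circ\setminus D^\circ$. Then $y\in B_w^k$ for some $w$ with $\rho_w<d(D)$ and $B_w\not\subseteq D$. Also $B_w\not\subseteq T$, so $y\in T^\circ$ forces $d(T)\le\rho_w$. As $T$ meets $B_w^k$, part a) shows that $T$ meets $B_w$ or lies in one of the members of $\mathcal G_k$ that make up $B_w^k$. Either way $T\subseteq B_w^k$. But $B_w^k$ is disjoint from $D^\circ$, a contradiction. $\square$

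**Proof of Theorem 4.2:** Let $(x,\rho,R)$ be a $(\nu,A^2)$-window, and let $v$ be the seed of $(x,\rho)$. Then $\varphi(x,R)<\varphi(x,\rho)/A^2<\lambda_v/A$. With $s=\sigma_{-1}(v)$, it follows that $\rho\le\rho_v\le s\le\tau_v\le R$. It suffices to cover $B_v$ by at most $q$ clusters inside $B(x_v,s)$.

*A set that contains $B_v$ with a margin.* Let $W$ be the set of all seeds $w$ with
$$\rho_w\le\kappa s\quad\text{and}\quad d(x_v,x_w)\le2(\rho_v+\rho_w).$$
It contains $v$. Let $w^*\in W$ maximise $\rho_w$, and let $u$ be its representative. Then $\rho_u\ge\rho_{w^*}\ge\rho_v$ and $d(x_v,x_u)\le6\rho_u$. Lemma 6.1 b) gives $\sigma_0(w^*)<s$ and $\sigma_1(u)\le\sigma_0(w^*)$.

By Proposition 6.3, $u$ lies in a group $Q$ of some colour $k$. The set $D=D(Q)$ satisfies
$$d(D)\le\omega(Q)\le\kappa\sigma_k(u)\le\kappa s,\qquad D\supseteq Y\cap B(x_u,11\rho_u)\supseteq Y\cap B(x_v,5\rho_{w^*}).$$
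In particular $B_w\subseteq D$ for every $w\in W$.

Note that $B_w^k\subseteq B(x_w,2\rho_w)$. So if $\rho_w<d(D)$ and $B_w^k$ meets $B(x_v,2\rho_v)$, then $w\in W$, and $B_w^k$ is not among the sets removed in (4.3). Therefore
$$Y\cap B(x_v,2\rho_v)\subseteq D^\circ.\tag{6.5}$$

*Counting the blocks.* In the batch of colour $k$, consider the blocks that meet $B_v$ immediately after the turn of $D$. We claim that each such block $P$ was formed at the turn of a set $T$, not later than $D$, with
$$P\subseteq T^\circ\quad\text{and}\quad B_v\subseteq T.$$
If $P\subseteq D^\circ$, take $T=D$. Otherwise $d(P)>\rho_v$ by (6.5). Then $P$ is not a single location, so it was formed at the turn of an earlier $T$ with $P\subseteq T^\circ$. As $d(T)>\rho_v$ and $T^\circ$ meets $B_v$, (4.3) shows that $B_v\subseteq T$.

Suppose that two distinct such blocks $P_1,P_2$ belong to sets $T_1,T_2$ of the same colour, with $T_1$ earlier. Both sets contain $B_v$, so they are nested, and the ordering gives $T_1\subseteq T_2$. Since $T_2^\circ$ meets $B_v\subseteq T_1$, Lemma 6.4 b) yields $P_1\subseteq T_1^\circ\subseteq T_2^\circ$. Then $P_1$ would have been merged into $P_2$ at the turn of $T_2$, a contradiction.

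Hence at most $q$ blocks meet $B_v$. They cover it and have diameter at most $d(D)\le\kappa s$. They therefore lie in $B(x_v,(\eta+\kappa)s)\subseteq B(x_v,s)$.

*Computation.* Let $\mu$ count $n$ observations. There are at most $n^2$ seeds, and only the minimisation in Step 3 needs attention. Start with $V_k=V_{k-1}$. Perform the exchange in the proof of Proposition 6.3 whenever some $u$ and $t$ satisfy
$$M_k>0\quad\text{and}\quad\sum_{v\in S_t}\rho_v^{\nu-k}\le M_k/2.$$
Feasibility of the exchange did not use minimality, and there are only polynomially many cases to examine.

Consider $\sum_{v\in V_k}(\lambda_v\rho_v)^{\nu-k}$. Its terms lie in $[1,n]$, because $(\lambda_v\rho_v)^\nu=\mu(x_v,\rho_v)$. All seeds in $U_k\cup S_t$ have the same level, so each exchange lowers the sum by at least $\frac12$. The search stops after at most $2n^3$ exchanges per colour. At that point averaging gives $M_k\le2M_{k-1}/(3\eta s)$ for every $u$, which still implies $M_\nu<1$. $\square$

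**Proof of Theorem 4.3:** We use the Lebesgue covering theorem (Hurewicz and Wallman, 1941, Chapter IV) in its form for open sets: if a $\nu$-dimensional cube is covered by finitely many relatively open sets, none of which meets two opposite faces, then some point lies in at least $\nu+1$ of them.

Put $M=\lfloor(9K)^\nu\rfloor+q-1$ and $N=2M+1$. Apply $E$ to $m$ copies of each point of the grid $\{0,\dots,N\}^\nu\subset\mathbb R^p$. Clusters consisting of one observation have similarity at most $1/m\le1/(q+1)$ with any set of size $m$, and can be ignored. By Lemma 2.7 the others are sets of locations. We may add all single locations to each hierarchy, since this can only increase $\gamma^*$. Call a cluster *small* if it has at most $M$ locations.

*A point that no small cluster dominates.* Triangulate $[0,N]^\nu$ with the grid points as vertices, so that every simplex lies in a unit cube. Let $\beta_a(t)$ be the barycentric coordinate of $t$ at the vertex $a$, taken as zero outside the simplices containing $a$. For a small cluster $D$ put
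$$O_D=\Big\{t:\ \sum_{a\in D}\beta_a(t)>\frac1{q+1}\Big\}.$$
The maximal small clusters of one hierarchy are disjoint, so each $t$ lies in at most $q$ of their sets $O_D$. Over all $r$ hierarchies it lies in at most $\nu$.

The projection of $O_D$ on any axis has measure at most $2M<N$. Hence no connected component of $O_D$ meets two opposite faces. These components are open, so by compactness and Lebesgue's theorem they do not cover the cube. There is thus a point $t$ with
$$\sum_{a\in D}\beta_a(t)\le\frac1{q+1}\qquad\text{for every small cluster }D.$$

*The set $C$.* Take a simplex containing $t$, and consider the vectors $z$ indexed by its $\nu+1$ vertices that satisfy
$$z\ge0,\qquad\sum_az_a=q+1,\qquad\sum_{a\in D}z_a\le1\ \text{ for all small }D.$$
They form a polytope that contains $(q+1)\beta(t)$. An extreme point $z$ solves a nonsingular system of order $\nu+1$ with coefficients 0 and 1 and an integer right hand side. By Cramer's rule its coordinates have a common denominator $J\le(\nu+1)!$.

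Let $C$ consist of $mz_a/(q+1)$ copies of each vertex $a$. These numbers are integers, $|C|=m$ and $d(C)\le\sqrt\nu$. Let $\mathbf x_n$ consist of $C$ and all observations at distance at least $K\sqrt\nu$ from $C$. The remaining $g$ observations are the added ones.

Consider the grid points at distance less than $K\sqrt\nu$ from $C$. The unit cubes centred at them lie in a $\nu$-dimensional ball of radius $(K+1)\sqrt\nu\le2K\sqrt\nu$. Its volume is at most $(2\sqrt{2\pi e}\,K)^\nu\le(9K)^\nu$. Hence there are at most $\lfloor(9K)^\nu\rfloor$ such grid points, and $m+g\le(9K)^\nu m$. The grid has further points, so $C$ is a proper subset of $\mathbf x_n$ and is $K$-isolated.

A small cluster contains at most $m/(q+1)$ points of $C$. Any other cluster contains at least $q$ locations at distance at least $K\sqrt\nu$ from $C$, and hence at least $qm$ points of $\mathbf x_n\setminus C$. In both cases the induced cluster has similarity at most $1/(q+1)$ with $C$. $\square$
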